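# Identifying μ-formulas at the information-theoretic bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how many queries are needed to identify a μ-formula (read-once formula) that contains $k$ of $n$ given variables. For every class $C$ of monotone μ-formulas, we show that $\log_2|C|+12k$ membership queries suffice to identify a non-constant member of $C$. We also describe a single deterministic polynomial time algorithm that identifies every non-constant monotone μ-formula $f$ with at most $\log_2 N(f)+19k$ membership queries, where $N(f)$ is the number of functions obtained by permuting the variables of $f$. Any algorithm needs $\log_2 N(f)$ queries on average over these functions, even if it is told the shape of $f$. In particular, the worst-case complexity is $n\log_2 n\pm O(n)$, where the best published upper bound was $O(n^2)$. The same results hold for general (non-monotone) μ-formulas with necessity and possibility queries, with larger constants in the linear terms. Finally, we show that the linear terms cannot be replaced by $o(k)$, and that the polynomial time algorithm is within a constant factor of optimal for every shape of formula.

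## 1 Definitions

### 1.1 Formulas and their trees

The variables are $X_1,\ldots,X_n$, and logarithms are to the base 2. An *AND/OR tree* is a rooted tree in which each internal vertex is labelled AND or OR, has at least two children, and differs in label from its parent. We write $d(v)$ for the number of children of $v$.

A *μ-formula* is a constant, or an AND/OR tree whose leaves are literals of distinct variables. It is *monotone* if no variable is negated. Its *size* is its number of leaves. In a tree of size $k$, the sum of $d(v)-1$ over the internal vertices is $k-1$. Equivalent μ-formulas have the same tree, up to the order of children [2, 3], so we identify a formula with its function.

The *dual* of $g$ is obtained by exchanging AND and OR. Its value on a vector is the complement of the value of $g$ on the complemented vector.

### 1.2 Implicants and consequents

Let $g$ be a monotone μ-formula. A set of variables is an *implicant* of $g$ if setting its members to 1 forces $g$ to 1. It is a *consequent* if setting them to 0 forces $g$ to 0. *Minimal* always refers to set inclusion. The minimal consequents of $g$ are the minimal implicants of its dual.

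For a nonempty set $P$ of leaves, let $T_P$ be the union of the paths from the root to the members of $P$. We use the following fact [2, Lemma 5]: $P$ is a minimal implicant if and only if $T_P$ contains all the children of each of its AND vertices and exactly one child of each of its OR vertices.

### 1.3 Renamings

A *renaming* of $f$ is a function obtained from $f$ by permuting $X_1,\ldots,X_n$. Let $N(f)$ be the number of distinct renamings of $f$.

**Lemma 1** *If $f$ is a non-constant monotone μ-formula of size $k$, then*
$$N(f)\ \ge\ \frac{n!}{(n-k)!\,\prod_v d(v)!},$$
*where the product is over the internal vertices of $f$.*

*Proof.* There are $n!/(n-k)!$ ways to label the leaves with distinct variables. Two labellings give the same function only if they differ by an automorphism of the tree. After the children of each vertex are numbered, an automorphism is determined by one permutation of $d(v)$ objects for each internal vertex $v$. Q.E.D.

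### 1.4 Exact identification using queries

A *membership query* supplies a vector $x\in\{0,1\}^n$ and receives $f(x)$, where $f$ is the unknown target. An algorithm *identifies* $f$ if it halts and outputs a μ-formula equivalent to $f$. It is given $n$, but not the size of $f$.

If $g$ is obtained from $f$ by fixing variables and taking duals, one query for $f$ answers one query for $g$. We use this without further comment.

## 2 Previous results on the number of queries

Angluin [2, Theorem 17] proved that monotone μ-formulas can be identified in polynomial time with membership queries. Hellerstein and Karpinski [11] obtained this result with $O(n^3)$ queries, and Angluin, Hellerstein and Karpinski [3] reduced the number to $O(n^2)$. Raghavan and Schach [13] obtained $O(n^2)$ for the larger class of switch configurations. Coullard and Hellerstein [7] extended polynomial time identification to binary matroid ports. We know of no published bound below $O(n^2)$ for monotone μ-formulas, while counting gives the lower bound $\Omega(n\log n)$. Bshouty [4] surveys the area.

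Every class $C$ requires $\log|C|$ queries. The general upper bounds in terms of $|C|$ are multiplicative: Hegedűs [10] gives $O(t\log|C|/\log t)$, where $t$ is the extended teaching dimension. Bounds with leading term exactly $\log|C|$ are known for some special classes of μ-formulas. Hwang's group testing algorithm [12] identifies a disjunction of $k$ variables, for known $k$, with fewer than $\log\binom nk+k$ queries. Chang, Chen, Fu and Shih [5] identify a hidden matching, which is a disjunction of disjoint pairs, with $(\frac12+o(1))n\log n$ queries.

Theorem 9 below gives $\log|C|+O(k)$ for *every* class of monotone μ-formulas. Theorem 12 attains this bound in polynomial time, with one algorithm, for every class closed under renaming.

For non-monotone μ-formulas, membership queries alone do not give polynomial time identification [2]. Polynomial time algorithms are known with several stronger kinds of queries [2, 3, 11, 14]. Chistikov [6] gives an algorithm with $O(n^2)$ yes/no queries about the relevance of variables in restrictions, and one with $O(n\log^2n)$ queries that have logarithmically long answers. We treat this case in Section 6.

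Several of our tools come from earlier work. Isolating a subformula by fixing implicants and consequents of its neighbors is the method of [2]. Building outward from one minimal implicant is related to the ear decompositions of [7]. Weighted binary search is due to Gilbert and Moore [9]. Weighting each search by the surviving candidates is Fredman's method [8] for sorting with $\log|\Gamma|+2n$ comparisons when the order is known to lie in a set $\Gamma$.

The new ingredient is that a whole μ-formula can be identified with only $O(k)$ ordered searches, arranged so that their costs telescope.

## 3 Ordered searches

A *search* is a question about the target whose possible *outcomes* are linearly ordered, such that for each $i$ one query decides whether the outcome is at most $i$.

**Lemma 2** ([9]) *Suppose the outcomes of a search are given positive rational weights $w_1,\ldots,w_m$ of sum at most 1. Then the outcome $j$ can be found in polynomial time with fewer than $\log(1/w_j)+2$ queries.*

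*Proof.* Let $q_i=w_1+\cdots+w_{i-1}+w_i/2$. Starting from $[0,1)$, repeatedly halve an interval containing $q_j$, until it contains only one of the points $q_i$. The points are increasing, so each halving takes at most one query. Every other point is at distance more than $w_j/2$ from $q_j$, so $\lceil\log(2/w_j)\rceil$ halvings suffice. Q.E.D.

Now let $L$ be a list of $m$ variables. Let $\varphi$ be a monotone property of subsets of $L$ that holds for $L$ and can be tested with one query. To *extract* from $L$ is to find a minimal set with property $\varphi$ by the following standard procedure. Here $L_i$ denotes the first $i$ members of $L$.

1. Let $S=\emptyset$ and $b=m$.
2. Search for the least $i\in\{0,\ldots,b\}$ such that $S\cup L_i$ has property $\varphi$.
3. If $i=0$, return $S$. Otherwise add the $i$th member of $L$ to $S$, set $b=i-1$, and go to step 2.

**Lemma 3** *Extraction returns a minimal set $S$ with property $\varphi$ after $s+1$ searches, where $s=|S|$. With suitable weights it runs in polynomial time and makes at most $\log\binom ms+3(s+1)$ queries.*

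*Proof.* The set $S\cup L_b$ always has the property. Suppose the $i$th member is added when the current set is $S'$. The final set without this member is contained in $S'\cup L_{i-1}$, which lacks the property. Hence the final set is minimal.

Give each subset of $L$ of cardinality $t$ the mass $\nu_t=2^{-t-1}/\binom mt$. The total mass is less than 1. Let
$$W(t,b)=\sum_{r=0}^{b}\binom br\nu_{t+r}.$$
When $|S|=t$, this is the mass of the sets obtained by adding members of $L_b$ to $S$.

In step 2, give outcome 0 the weight $\nu_t/W(t,b)$, and outcome $i\ge1$ the weight $W(t+1,i-1)/W(t,b)$. These weights sum to 1 and are computable in polynomial time. The product of the weights of the actual outcomes is $\nu_s/W(0,m)\ge\nu_s$. By Lemma 2, the number of queries is at most $\log(1/\nu_s)+2(s+1)$. Q.E.D.

## 4 The tree of a minimal implicant

Throughout this section $g$ is a non-constant monotone μ-formula, and $P=\{y_1,\ldots,y_p\}$ is a minimal implicant of $g$, listed in a fixed order.

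### 4.1 Side formulas

For an OR vertex $v$ of $T_P$, the *side formula* $h_v$ is the disjunction of the subformulas rooted at those children of $v$ that are not in $T_P$. If there is only one such child, $h_v$ is its subformula. The side formulas partition the variables of $g$ outside $P$. Together with $T_P$ they determine $g$.

**Lemma 4** *Setting one variable $y\in P$ to 0 and the rest of $P$ to 1 reduces $g$ to the disjunction of $h_v$ over the OR ancestors $v$ of $y$.*

*Proof.* Every vertex of $T_P$ that is neither $y$ nor an ancestor of $y$ has value 1. Going up from $y$, an AND vertex therefore passes on the value of its child on the path. An OR vertex $v$ takes the disjunction of this value with $h_v$. Q.E.D.

Suppose a minimal consequent $R(v)$ has been chosen for each $h_v$, and let $R$ be the union of these sets. A variable in $R(v)$ *covers* $y\in P$ if $v$ is an ancestor of $y$. A set $Z\subseteq R$ *covers* a set $Y\subseteq P$ if each member of $Y$ is covered by some member of $Z$.

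**Lemma 5** *Set the variables of $Y$ and of $R-Z$ to 0, and all others to 1. Then $g$ is 1 if and only if $Z$ covers $Y$.*

*Proof.* Since $R(v)$ is a minimal consequent, $h_v$ is 0 exactly when $R(v)$ is disjoint from $Z$. An AND vertex of $T_P$ is 0 exactly when one of its children is 0. An OR vertex $v$ of $T_P$ is 0 exactly when its child in $T_P$ and $h_v$ are both 0. So the root is 0 exactly when some $y\in Y$ has $h_v=0$ for all its OR ancestors $v$. Q.E.D.

Thus one membership query tests whether $Z$ covers $Y$.

### 4.2 Branches

The *owner* of a vertex of $T_P$ is the least $j$ such that $y_j$ is in its subtree. The vertices with owner $j$ form a path going up from $y_j$, which we call *branch $j$*. Branch 1 ends at the root.

For $i\ge2$, let $w_i$ be the parent of the top vertex of branch $i$, and let $\sigma(i)<i$ be the owner of $w_i$. The vertex $w_i$ has at least two children in $T_P$, so it is an AND vertex. Hence the top vertex of branch $i$ is either $y_i$ or an OR vertex.

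For an AND vertex $w$ of $T_P$, define
$$A(w)=\{y_i : i\ge2,\ w_i=w\}.$$
One child of $w$ is in the same branch as $w$, and each other child is the top of a branch. So $|A(w)|=d(w)-1\ge1$.

Let $A_j$ be the union of the sets $A(w)$, and $R_j$ the union of the sets $R(v)$, over the vertices of branch $j$. Note that $A_j=\{y_i:i\ge 2,\ \sigma(i)=j\}$.

**Lemma 6** *For $2\le j<i$, we have $\sigma(i)\ge j$ if and only if $R_j\cup\cdots\cup R_{i-1}$ covers $\{y_i\}$.*

*Proof.* The ancestors of $y_i$ with owner less than $i$ are $w_i$ and its ancestors. Their owners are at most $\sigma(i)$. So if the union covers $\{y_i\}$, then $\sigma(i)\ge j$.

Conversely, suppose $\sigma(i)\ge j\ge2$. Branch $\sigma(i)$ contains the AND vertex $w_i$, so its top is an OR vertex above $w_i$. Hence $R_{\sigma(i)}$ covers $\{y_i\}$. Q.E.D.

The next lemma allows a branch to be read from the top down.

**Lemma 7** *Let $u$ be an internal vertex of branch $j$. Let $Y$ be the union of the sets $A(w)$, and $Z$ the union of the sets $R(v)$, over the vertices of branch $j$ at or below $u$.*

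1. *If $u$ is an AND vertex and $S\subseteq Y$, then $Z$ covers $Y-S$ if and only if $S\supseteq A(u)$.*
2. *If $u$ is an OR vertex, then $Z$ covers $Y$. For $S\subseteq Z$, the set $Z-S$ fails to cover $Y\cup\{y_j\}$ if and only if $S\supseteq R(u)$.*

*Proof.* Let $v$ be an OR vertex and $w$ an AND vertex of branch $j$. A member of $R(v)$ covers $y_j$, and it covers a member of $A(w)$ exactly when $v$ is above $w$.

If $u$ is an AND vertex, no member of $Z$ covers a member of $A(u)$. Every lower AND vertex of the branch has an OR vertex between it and $u$. This proves (1).

If $u$ is an OR vertex, each member of $R(u)$ covers all of $Y\cup\{y_j\}$. Consider the child of $u$ in $T_P$. If it is $y_j$, then $Z=R(u)$, and the empty set does not cover $\{y_j\}$. Otherwise it is an AND vertex $w$, and no member of $Z-R(u)$ covers a member of the nonempty set $A(w)$. This proves (2). Q.E.D.

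## 5 Monotone μ-formulas

We first give an algorithm in terms of searches, leaving their weights unspecified. We then choose the weights in two different ways.

### 5.1 The main procedure

A global list $U$ holds the variables that have not yet been discovered. The procedure *Expand* receives a membership oracle for a non-constant monotone μ-formula $g$, and a minimal implicant $P=\{y_1,\ldots,y_p\}$ of $g$. It requires that $P$ be disjoint from $U$ and that all other variables of $g$ be in $U$.

**Expand$(g,P)$**

1. For $j=1,\ldots,p$, extract from $U$ a minimal set $S$ such that $g$ is 0 when $\{y_j\}\cup R_1\cup\cdots\cup R_{j-1}\cup S$ is set to 0 and all other variables to 1. Let $R_j=S$, and remove $R_j$ from $U$.

2. For $i=2,\ldots,p$, find $\sigma(i)\in\{1,\ldots,i-1\}$ by one search, using Lemma 6. This determines the sets $A_j$.

3. For $j=1,\ldots,p$, read branch $j$ as follows. Let $Y=A_j$ and $Z=R_j$. If $j=1$, perform (a). Then, as long as $Z$ is nonempty, perform (b), followed by (a) if $Y$ is nonempty.

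   (a) Extract from $Y$ a minimal set $S$ such that $Z$ covers $Y-S$. If $S$ is nonempty, record the next vertex of the branch as an AND vertex $w$ with $A(w)=S$. Remove $S$ from $Y$.

   (b) Extract from $Z$ a minimal set $S$ such that $Z-S$ does not cover $Y\cup\{y_j\}$. Record the next vertex of the branch as an OR vertex $v$ with $R(v)=S$. Remove $S$ from $Z$.

4. Assemble $T_P$ by ending branch $j$ with the leaf $y_j$ and, for each $y_i\in A(w)$, making the top of branch $i$ a child of $w$.

5. For each OR vertex $v$ of $T_P$, with owner $j$, obtain an oracle for $h_v$ by setting $y_j$ and $R-R(v)$ to 0 and $P-\{y_j\}$ to 1. Call *Expand* on the dual of $h_v$ and the set $R(v)$. The dual of the result is $h_v$.

6. Attach each $h_v$ to $v$, merging the root of $h_v$ with $v$ if it is labelled OR. Return the resulting formula.

**Identify**

1. Query $f$ on the vector of 0's and the vector of 1's. If the answers agree, output that constant and halt.
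2. Let $U$ contain all the variables. Extract from $U$ a minimal implicant $P$ of $f$, and remove it from $U$.
3. Output the result of *Expand*$(f,P)$.

**Lemma 8** *The algorithm Identify identifies every monotone μ-formula. On a target of size $k\ge1$ it makes two initial queries and at most $6k-2$ searches.*

*Proof.* We show by induction on the size of $g$ that *Expand* returns $g$ and removes from $U$ exactly the variables of $g$ outside $P$.

Consider iteration $j$ of step 1. Suppose the earlier iterations have produced a minimal consequent $R(v)$ of $h_v$ for every OR vertex $v$ with owner less than $j$. The OR ancestors of $y_j$ have owners at most $j$, and those with smaller owners have their side formulas forced to 0.

By Lemma 4, the function being tested is therefore the disjunction of the $h_v$ with $v$ in branch $j$. Their variables are all still in $U$. A minimal consequent of this disjunction consists of one minimal consequent of each $h_v$, and is empty if there are no such $v$. Thus step 1 finds sets $R_j$ as in Section 4, and Lemma 5 implements the covering tests in steps 2 and 3.

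Step 2 is correct by Lemma 6. In step 3, the labels along a branch alternate, and only branch 1 can begin with an AND vertex. If branch 1 does not, the first execution of (a) returns the empty set. By Lemma 7, every other execution of (a) or (b) finds the next vertex and its set. So step 4 constructs $T_P$.

The oracle in step 5 is correct by Lemma 4, since all other side formulas are forced to 0. The set $R(v)$ is a minimal implicant of the dual of $h_v$. The other variables of $h_v$ are in $U$, because the calls for other side formulas remove only their own variables. The induction hypothesis applies, and step 6 returns $g$.

To count searches, consider one call, and let $r=|R|$ and let $q$ be the number of OR vertices of $T_P$. The nonempty sets $A(w)$ partition $\{y_2,\ldots,y_p\}$. By Lemma 3, the call makes

- $r+p$ searches in step 1;
- $p-1$ searches in step 2;
- at most $2(p-1)+1$ searches in step 3(a);
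- $r+q$ searches in step 3(b).

The total is at most $4p+2r+q-2$.

Let $c$ be the number of calls, and $p_0$ the cardinality of the first implicant. The sets $P$ of the calls partition the variables of $f$, and every such set except the first is a set $R(v)$. Summing over the calls gives
$$\sum p=k,\qquad\sum r=k-p_0,\qquad\sum q=c-1.$$
Including the $p_0+1$ searches for the first implicant, there are at most $6k-p_0-c\le6k-2$ searches. Q.E.D.

### 5.2 Arbitrary classes and distributions

**Theorem 9** *Let $\pi$ be any rational probability distribution on the monotone μ-formulas over $X_1,\ldots,X_n$. There is a deterministic algorithm that identifies every $f$ with $\pi(f)>0$ and, if $f$ has size $k\ge1$, makes at most*
$$\log\frac1{\pi(f)}+12k$$
*membership queries. In particular, for every class $C$ of monotone μ-formulas, $\log|C|+12k$ queries suffice.*

*Proof.* In *Identify*, each search is determined by the two initial answers and the outcomes of the earlier searches. Each possible target determines its own sequence of outcomes.

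Give each outcome of the current search its conditional probability under $\pi$, given the initial answers and the earlier outcomes. Discard outcomes of probability zero, and apply Lemma 2. The product of the weights of the actual outcomes is the conditional probability of the whole sequence, which is at least $\pi(f)$.

By Lemma 8, the number of queries is at most $2+\log(1/\pi(f))+2(6k-2)$. For the last assertion, take $\pi$ uniform on $C$. Q.E.D.

Computing these weights may take exponential time. We next give explicit weights that serve for all shapes of formula at once.

### 5.3 Weights computable in polynomial time

For every extraction we use the weights of Lemma 3. In step 2 of *Expand*, when searching for $\sigma(i)$, we give outcome $j$ the weight
$$\frac{1+a_j}{2i-3},$$
where $a_j$ is the number of indices $i'$ with $2\le i'<i$ and $\sigma(i')=j$. This is the usual urn rule from adaptive coding. The weights sum to 1, since there are $i-1$ outcomes and the $a_j$ sum to $i-2$.

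Associate with a call of *Expand* the number $p\prod_w|A(w)|!$, where $w$ ranges over the AND vertices of $T_P$. Let $K(g)$ be the product of these numbers over the call on $g$ and all the calls beneath it.

**Lemma 10** *With these weights, the number of queries made by Identify on a target $f$ of size $k\ge1$ is at most*
$$\log\frac{n!}{(n-k)!\,K(f)}+18k-4.$$

*Proof.* By Lemma 3, an extraction costs the logarithm of a binomial coefficient, plus at most three queries per search.

In step 2 of a call, the product of the weights of the outcomes is
$$\frac{\prod_j|A_j|!}{1\cdot3\cdots(2p-3)}\ \ge\ \frac{\prod_j|A_j|!}{2^{p-1}(p-1)!}.$$
So this step costs at most $\log\bigl((p-1)!/\prod_j|A_j|!\bigr)$, plus three queries per search.

The initial queries and the charges of three per search total at most $2+3(6k-2)=18k-4$. What remains is the logarithm of the product of the following factors.

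The extractions from $U$ remove $k$ variables altogether. Their binomial coefficients multiply to
$$\frac{n!}{(n-k)!\;p_0!\;\prod|R_j|!},$$
where the product is over all branches of all calls. For each branch, step 3(b) contributes $|R_j|!/\prod_v|R(v)|!$. Each $R(v)$ is the implicant of one recursive call. These two kinds of factor therefore combine to
$$\frac{n!}{(n-k)!\,\prod_{\text{calls}}p!}.$$

For each branch, step 3(a) contributes $|A_j|!/\prod_w|A(w)|!$. Together with step 2, this gives $(p-1)!/\prod_w|A(w)|!$ for each call. The whole product is $n!/((n-k)!\,K(f))$. Q.E.D.

**Lemma 11** *Let $D(g)$ be the product of $(d(v)-1)!$ over the internal vertices of $g$. Then $K(g)\ge D(g)$. If the root of $g$ is an AND vertex with $d$ children, then $K(g)\ge d\cdot D(g)$.*

*Proof.* We use induction on the size of $g$. Each AND vertex $w$ of $T_P$ contributes $|A(w)|!=(d(w)-1)!$ to $K(g)$.

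For an OR vertex $v$ of $T_P$, let $D_v$ be the product of the values of $D$ on the subformulas rooted at its children outside $T_P$. If $d(v)=2$, the recursive call contributes at least $D_v$. If $d(v)\ge3$, the dual of $h_v$ has an AND root with $d(v)-1$ children, so the call contributes at least $(d(v)-1)\cdot(d(v)-2)!\,D_v$. In both cases the contribution is at least $(d(v)-1)!\,D_v$.

These factors account for every internal vertex of $g$, so $K(g)\ge p\cdot D(g)$. If the root is an AND vertex with $d$ children, then $p\ge d$. Q.E.D.

We can now prove the main result.

**Theorem 12** *There is a deterministic polynomial time algorithm that identifies every monotone μ-formula $f$ using membership queries. If $f$ has size $k\ge1$, it makes at most*
$$\log N(f)+19k$$
*queries.*

*Proof.* Run *Identify* with the weights above. It makes $O(k)$ searches, each in polynomial time.

Since $d\le2^{d-1}$ and the numbers $d(v)-1$ sum to $k-1$, we have $\prod_v d(v)\le2^{k-1}$. By Lemma 11,
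$$K(f)\ \ge\ 2^{-(k-1)}\prod_v d(v)!.$$
By Lemma 1, $n!/((n-k)!\,K(f))\le2^{k-1}N(f)$. The bound follows from Lemma 10. Q.E.D.

**Corollary 13** *The algorithm of Theorem 12 makes at most $k\log n+19k$ queries on a target of size $k\ge1$. For every class $C$ closed under renaming, it makes at most $\log|C|+19k$ queries on such a target in $C$, without being told $C$.*

*Proof.* We have $N(f)\le n^k$, and $N(f)\le|C|$ if $f\in C$. Q.E.D.

For example, the algorithm identifies a disjunction of $k$ variables with $\log\binom nk+O(k)$ queries. It identifies a disjunction of $n/r$ disjoint monomials of $r$ variables each with $(1-1/r)\,n\log(n/r)+O(n)$ queries. It needs to know neither $k$ nor $r$, nor that the target has either form.

## 6 General (non-monotone) μ-formulas

We now use the necessity and possibility oracles of Valiant [14]. Each takes a partial assignment. A *necessity query* asks whether it forces $f$ to 1, and a *possibility query* asks whether it fails to force $f$ to 0. These queries can also be answered for restrictions and duals of $f$. Passing to the dual complements the assignment and the answer, and exchanges the two kinds of query.

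Let $f^+$ be the monotone formula obtained by deleting the negations from $f$. Because no variable is repeated, a possibility query evaluates the tree with all unassigned literals true. So once the signs of some variables are known, we can query $f^+$ on any vector in which all the other variables are 1. It remains to discover the sign of each variable at the moment it leaves $U$.

**Lemma 14** *Let $h$ be a μ-formula other than the constant 1, whose variables lie in a list $L$ of length $m$. Using necessity and possibility queries, we can find a minimal consequent of $h^+$, of some cardinality $s$, and the signs of its members in $h$, with $s+2$ searches. With suitable weights this takes polynomial time and at most $\log\binom ms+4s+6$ queries.*

*Proof.* We first assign values to the variables in order, never forcing $h$ to 1. Suppose the first $i$ variables are assigned. Using necessity queries, search for the least $j>i$ such that also assigning 0 to variables $i+1,\ldots,j$ forces $h$ to 1. The outcome "none" is placed last.

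If there is such a $j$, assign 0 to variables $i+1,\ldots,j-1$, assign 1 to variable $j$, put variable $j$ in a set $S_1$, and repeat. This does not force $h$ to 1, since otherwise the assignment to the first $j-1$ variables would already do so. If the outcome is "none", assign 0 to all remaining variables.

The result is a vector on which $h$ is 0, and changing any one variable of $S_1$ makes $h$ equal to 1. The outcomes list $S_1$ in increasing order and then stop. Thus the weights and the bound of Lemma 3 apply, with $L$ reversed.

Next use possibility queries to extract from $L-S_1$ a minimal set $S_2$ such that setting $S_1$ to 1 and $S_2$ to 0 forces $h$ to 0. No variable can be omitted from this partial assignment. Hence it makes the literal of each of its variables false, and $S_1\cup S_2$ is a minimal consequent of $h^+$. The variables of $S_1$ occur negated and those of $S_2$ do not.

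Let $s_i=|S_i|$ and $s=s_1+s_2$. There are $s+2$ searches, and the number of queries is at most
$$\log\binom m{s_1}+\log\binom{m-s_1}{s_2}+3(s+2)=\log\binom ms+\log\binom s{s_1}+3s+6.$$
The second logarithm on the right is at most $s$. Q.E.D.

**Theorem 15** *With necessity and possibility queries, Theorems 9 and 12 hold for general μ-formulas, with the bounds $\log(1/\pi(f))+14k$ and $\log N(f)+23k$ respectively.*

*Proof.* Two queries with the empty assignment decide whether $f$ is constant. If it is not, run *Identify* for $f^+$, replacing each extraction from $U$ by Lemma 14. For the first implicant, apply that lemma to the dual of $f$. In step 1 of *Expand*, apply it to the disjunction of side formulas given by Lemma 4.

The restrictions used in steps 1 and 5 fix only discovered variables, whose signs are known. The covering tests set all undiscovered variables to 1, so they are possibility queries for the current formula. At the end we restore the negations.

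There are $k+1$ extractions from $U$. Each now uses one more search, giving at most $7k-1$ searches in all, so the proof of Theorem 9 gives the first bound.

With the explicit weights, an extraction of $s$ variables from $U$ is charged $s+3$ more queries than before, or $4k+3$ more in total. The proof of Theorem 12 gave $\log N(f^+)+19k-5$. Deleting negations maps the renamings of $f$ onto those of $f^+$, so $N(f^+)\le N(f)$. This gives the second bound. Q.E.D.

## 7 Fewer queries do not suffice

In this section an algorithm may be randomized and may take any amount of time, but its output must always be correct.

**Lemma 16** *Suppose an algorithm identifies every member of a class $C$ using yes/no queries. Its expected number of queries on a uniformly random member of $C$ is at least $\log|C|$.*

*Proof.* Fix the random choices of the algorithm. The sequences of answers for the members of $C$ form a prefix-free code. By Kraft's inequality their average length is at least $\log|C|$. Q.E.D.

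Taking $C$ to be the renamings of $f$ shows that the term $\log N(f)$ in Theorems 12 and 15 is necessary, even when the target is known up to renaming.

**Corollary 17** *The worst-case number of membership queries needed to identify the monotone μ-formulas over $n$ variables is $n\log n\pm O(n)$, and this is achieved in polynomial time. The same holds for general μ-formulas with necessity and possibility queries.*

*Proof.* The upper bounds follow from $N(f)\le n!$. For $n\ge2$, the formula $X_1\wedge(X_2\vee(X_3\wedge\cdots))$ on all $n$ variables has $n!/2$ renamings. Apply Lemma 16. Q.E.D.

The linear terms are also necessary. Let $C$ consist of the conjunction of all $n$ variables and the $n$ conjunctions that omit one variable. Then $|C|=n+1$. When the target is the full conjunction, a membership query can eliminate at most one other member, so $n$ queries are needed. Thus $12k$ cannot be replaced by $o(k)$ in Theorem 9, nor $19k$ in Theorem 12.

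In fact an algorithm for all monotone μ-formulas must pay a linear term on every shape. The resulting guarantee is instance optimality up to the order of the input, in the sense of Afshani, Barbay and Chan [1].

**Theorem 18** *There is a constant $c>0$ with the following property. Let $A$ be any algorithm that identifies all monotone μ-formulas using membership queries, and let $f$ be a monotone μ-formula of size $k\ge1$. The expected number of queries made by $A$ on a random renaming of $f$ is at least $c\,(\log N(f)+k)$.*

*Proof.* By Lemma 16 it suffices to prove a lower bound of $\Omega(k)$. At least one query is always needed, so we may assume $k$ is large.

Suppose first that some vertex $v$ has $d(v)>3k/4$. Each child that is not a leaf has at least two leaves below it, so at least $2d(v)-k>k/2$ children of $v$ are leaves. By duality, assume $v$ is an AND vertex.

For each leaf child $x$ of $v$, setting $x$ to 1 gives a monotone μ-formula different from $f$. It differs from $f$ only on vectors in which $x$ is 0 and the other leaf children of $v$ are 1. These sets of vectors are disjoint for different $x$, and $A$ must query a vector in each. So $A$ makes more than $k/2$ queries on $f$, and likewise on each renaming.

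Otherwise, the numbers $e(v)=d(v)-1$ are all at most $3k/4-1$, and they sum to $k-1$. We can divide them into two groups with sums $a,b\ge(k-1)/4$. If one of the numbers is at least $(k-1)/4$, let it form the first group. If not, add numbers to the first group until its sum reaches $(k-1)/4$.

Repeated use of $(e+1)!\,(e'+1)!\le(e+e'+1)!$ gives $\prod_v d(v)!\le(a+1)!\,(b+1)!$. By Lemma 1,
$$N(f)\ \ge\ \frac{k!}{(a+1)!\,(b+1)!}\ =\ \frac1{k+1}\binom{k+1}{a+1}\ \ge\ \frac{2^{k/4}}{k+1}.$$
Hence $\log N(f)=\Omega(k)$, and Lemma 16 completes the proof. Q.E.D.

Thus the algorithm of Theorem 12 is within a constant factor of every such algorithm on every shape. It is within a factor $1+o(1)$ whenever $\log N(f)/k$ tends to infinity.

## 8 Comments

We have not tried to minimize the constants in the linear terms, and the best coefficient of $n$ in Corollary 17 is open. It would be interesting to know for which classes not closed under renaming the bound of Theorem 9 can be attained in polynomial time. The proof of that theorem applies to any class that can be identified with a linear number of ordered searches. Do switch configurations, or read-once formulas over a fixed finite set of monotone gates, have this property?
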